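# Nonbinary SC-LDPC Codes with Fixed Degrees Approach the Capacity of BMS Channels Exponentially Fast in the Symbol Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regular nonbinary spatially-coupled low-density parity-check (SC-LDPC) ensembles with $m$ bits per symbol, uniformly random edge labels, smoothing parameter $w$, and fixed degrees $2\le d_v<d_c$. We prove that density evolution converges to perfect decoding on every binary-input memoryless symmetric (BMS) channel whose capacity exceeds $1-d_v/d_c$ by $C(e^{-cm}+e^{-cw})$, where $C,c>0$ depend only on the degrees. For labels from the general linear group, long chains, and $w$ at least a suitable multiple of $m$, we also find the asymptotics of the gap to the Shannon limit. On the binary erasure channel the gap is $(1+o(1))\frac{d_v}{d_cm}\big[2(1-\frac{d_v}{2d_c})^{d_c}\big]^m$. For $d_v\ge3$ we obtain its exact exponent in $m$ on every complete family of BMS channels ordered by degradation.

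## I. Introduction

Spatial coupling raises the belief propagation (BP) threshold of a binary regular LDPC ensemble to its maximum a posteriori threshold on the binary erasure channel (BEC) [1]. Coupled regular ensembles also approach the capacity of all BMS channels, but the degrees must grow as the gap closes [2]. Fixed degrees suffice for coupled MacKay–Neal codes, which use punctured nodes [3].

For nonbinary codes, numerical results suggest that a growing alphabet can replace growing degrees [4], [5]. Graell i Amat, Andriyanova and Piemontese [6] used the potential functions of [7] to show that, on the BEC, decoding succeeds if $\varepsilon$ is below a potential threshold and $w>mK/(2\Delta E(\varepsilon))$. Here $K$ bounds a Hessian and $\Delta E$ is an energy gap. The extended version [8] assumes that the potential exists. Zhang *et al.* [9] constructed it for every $m$, following [10], and Lyu and He [11] proved saturation to a fixed-point potential threshold on symmetric channels over any finite field. These saturation theorems treat a fixed alphabet and do not show that the threshold approaches the Shannon limit. Tazoe, Kasai and Sakaniwa [12] did reach capacity with large alphabets. Their result concerns a subspace channel and a protograph ensemble with $d_c/d_v$ an integer, and it takes $m\to\infty$ before the number of iterations and the chain length.

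In this paper, we prove that the ensembles of [6] approach capacity at any fixed degrees $2\le d_v<d_c$, simultaneously on all BMS channels. A gap $\delta$ requires only $m=O(\log\frac1\delta)$ and $w=O(\log\frac1\delta)$, and the same $w$ works for all larger $m$. For general linear labels we give matching converses in $m$: to first order on the BEC, and in the exponent on other BMS channels when $d_v\ge3$. The main step is a classification of the uncoupled fixed points for large $m$. All results concern density evolution (DE), hence the symbol error probability at large block length.

### A. Notation and Definitions

Fix $2\le d_v<d_c$, and put
$$\rho=\frac{d_v}{d_c},\qquad D=(d_v-1)(d_c-1),\qquad q=2^m,\qquad n=n(w)=\Big\lfloor\frac{w}{144d_c^3}\Big\rfloor .$$
Note that $D\ge2$ and $(d_c-1)\rho>1$. We write $t_\pm=\max(\pm t,0)$, and $h_2$ is the binary entropy function.

For a BMS channel $W$ with uniform input, let $\pi$ be the posterior probability of the transmitted bit. Define
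$$h(W)=\mathbb E[-\log_2\pi],\qquad \mu_s(W)=\mathbb E\,\pi^s,\qquad \theta(W)=\min_{0\le s\le1}2^s\mu_s(W)^{d_c}.$$
The capacity is $1-h(W)$, so the Shannon limit for rate $1-\rho$ is $h(W)=\rho$. Since $\mathbb E[1/\pi]\le2$, each moment of $\log_2\pi$ is bounded uniformly in $W$.

## II. Density Evolution for the $(d_v,d_c,m)$ and $(d_v,d_c,m,L,w)$ Ensembles

Symbols belong to $V=\mathbb F_2^m$, and their bits are sent over $W$. Edge labels are independent and uniform on a group $\Gamma$, either $\mathrm{GL}(m,2)$ or $\mathrm{GF}(q)^*$. Both act transitively on $V\setminus\{0\}$.

### A. The Regular Ensemble

**Definition 1.** A *density* $\mathsf a$ is a $\Gamma$-invariant law of a message $a(v)=P_{X|Y}(X+v\mid Y)$, where $Y$ is an observation of a uniform symbol $X$. We write $\mathsf a\preceq\mathsf a'$ if $\mathsf a'$ is degraded with respect to $\mathsf a$. The perfect and useless densities are $\mathsf 0$ and $\mathsf 1$.

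Italic letters denote independent samples of the corresponding densities. If $\mathsf a^0$ is the law of a uniformly random translate of $a$, Bayes' rule gives
$$d\mathsf a=q\,a(0)\,d\mathsf a^0,\qquad\text{hence}\qquad \mathbb E[1/a(0)]\le q.\tag{1}$$
Transitivity of $\Gamma$ gives
$$\mathbb E[a(v)\mid a(0)]=\kappa(a)1_{\{v=0\}}+\frac{1-\kappa(a)}q,\qquad \kappa(a)=\frac{qa(0)-1}{q-1}.\tag{2}$$

Let $a\boxdot b$ be the normalized pointwise product and $a\boxtimes b$ the convolution on $V$. The same symbols denote the induced operations on densities. Define
$$H(\mathsf a)=\mathbb E[-\log_2a(0)],\qquad I(\mathsf a)=m-H(\mathsf a),\qquad \langle\mathsf a,\mathsf b\rangle=H(\mathsf a\boxdot\mathsf b).$$
We extend $H$ linearly, and both operations bilinearly, to linear combinations of densities. The following facts are standard [9]–[11].

**Lemma 1.**

1. Both operations are commutative, associative, increasing and weakly continuous. Mixtures and weak limits preserve $\preceq$, and monotone sequences converge. The entropy $H$ is increasing and continuous.
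2. $H(\mathsf a\boxdot\mathsf b)+H(\mathsf a\boxtimes\mathsf b)=H(\mathsf a)+H(\mathsf b)$.
3. If $\mathsf a\preceq\mathsf a'$, then $\langle\mathsf a'-\mathsf a,\mathsf b\rangle$ is increasing in $\mathsf b$ and lies in $[0,H(\mathsf a'-\mathsf a)]$.

*Proof:* The operations describe two observations of one symbol, and the sum of two separately observed symbols. This gives the algebraic and order properties. Continuity holds because $a(0)b(0)>0$ almost surely and $H$ is the mean Shannon entropy of the message. By Blackwell's theorem, degradation is the reversed convex order on the laws $\mathsf a^0$, which gives the statements on limits.

Part 2 follows from $(a\boxdot b)(0)\,(a\boxtimes b)(0)=a(0)b(0)$.

For part 3, let $Y,Y',Y''$ represent $\mathsf a,\mathsf a',\mathsf b$, with $Y'$ obtained from $Y$ and $Y''$ independent of both given $X$. The quantity equals $I(X;Y|Y')-I(Y'';Y|Y')$. Apply data processing, and take $\mathsf b=\mathsf 0,\mathsf 1$ for the bounds. ∎

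Let $\|\nu\|$ be the infimum of $\sum|\lambda_j|$ over representations $\nu=\sum\lambda_j\mathsf a_j$ by densities. It is submultiplicative for either operation $*$. By Lemma 1,
$$|H((\mathsf a'-\mathsf a)*\nu)|\le\|\nu\|\,H(\mathsf a'-\mathsf a)\qquad\text{if }\mathsf a\preceq\mathsf a'.\tag{3}$$

Let $\mathsf c$ be the density of $m$ uses of $W$ composed with a random label. Then $c(0)$ is a product of $m$ independent copies of $\pi$. The fixed-point equations of the regular ensemble are
$$\mathsf y=\mathsf x^{\boxtimes(d_c-1)},\qquad \mathsf x=\mathsf c\boxdot\mathsf y^{\boxdot(d_v-1)}.\tag{4}$$
On the BEC we use only densities whose messages are uniform on subspaces. This class is closed under both operations, mixtures and limits, and on it (4) is the vector recursion of [6].

### B. The Coupled Ensemble

Variable nodes occupy positions $1,\dots,L$. Each edge from position $i$ goes to a uniform check position in $\{i,\dots,i+w-1\}$. The design rate is at least $1-\rho-\rho(w-1)/L$.

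Put $\mathsf c_i=\mathsf c$ for $1\le i\le L$, and $\mathsf c_i=\mathsf 0$ otherwise. The fixed-point equations are
$$\mathsf x_i=\mathsf c_i\boxdot\bar{\mathsf y}_i^{\boxdot(d_v-1)},\quad \mathsf y_i=\bar{\mathsf x}_i^{\boxtimes(d_c-1)},\quad \bar{\mathsf x}_i=\frac1w\sum_{k=0}^{w-1}\mathsf x_{i-k},\quad \bar{\mathsf y}_i=\frac1w\sum_{k=0}^{w-1}\mathsf y_{i+k}.\tag{5}$$
DE starts from $\mathsf y_i=\mathsf 1$ and decreases to the largest fixed point. Decoding *succeeds* if this fixed point is zero, that is, if zero is the only fixed point.

## III. Potential Function and Saturation to the Shannon Limit

We use the entropy form of the potential [9]–[11].

**Definition 2.** With $\mathsf y=\mathsf x^{\boxtimes(d_c-1)}$, let $U(\mathsf x)=\langle\mathsf x,\mathsf y\rangle-G(\mathsf x)-F(\mathsf y)$, where
$$G(\mathsf x)=H(\mathsf x)-\frac1{d_c}H(\mathsf x^{\boxtimes d_c}),\qquad F(\mathsf y)=\frac1{d_v}H(\mathsf c\boxdot\mathsf y^{\boxdot d_v}).$$

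**Lemma 2.** Every fixed point of (4) satisfies
$$m(\rho-h(W))\le d_vU(\mathsf x)+\rho\, I(\mathsf x^{\boxtimes d_c}).$$

*Proof:* Put $H_k=H(\mathsf c\boxdot\mathsf y^{\boxdot k})$. By Lemma 1(3), $H_k-H_{k+1}$ is nonincreasing in $k$. Hence
$$d_vU=\rho H(\mathsf x^{\boxtimes d_c})-H_{d_v}-d_v(H_{d_v-1}-H_{d_v})\ge\rho H(\mathsf x^{\boxtimes d_c})-H_0,$$
and $H_0=mh(W)$. ∎

**Definition 3.** Let $(W_h)_{0\le h\le1}$ be BMS channels ordered by degradation, with $h(W_h)=h$. Let $h^{\rm BP}(m,w)$ be the supremum of the $h$ for which decoding succeeds for every $L$. The *gap to the Shannon limit* is $\delta_{\rm Sh}(m,w)=\rho-h^{\rm BP}(m,w)$.

We can now state our two main results.

**Theorem 1.** There are $C<\infty$ and $\Theta<1$, depending only on $(d_v,d_c)$, with the following property. For either label group, all $m,L,w\ge1$, and every BMS channel with
$$h(W)\le\rho-C\Big(\frac{\Theta^m}m+2^{-n(w)}\Big),$$
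the only fixed point of (5) is zero. If $d_v\ge3$, one can take $\Theta=\theta(\mathrm{BSC})$, where BSC is the binary symmetric channel of entropy $\rho$.

**Theorem 2.** Let $\Gamma=\mathrm{GL}(m,2)$. The following bounds hold for all large $m$ and all $w$. The constant $C$ depends only on the degrees and the family, and $o(1)$ depends only on $m$ and the degrees.

1. If $d_v\ge3$, then for every family in Definition 3, with $\theta=\theta(W_\rho)$,
$$2^{-C\sqrt m}\,\theta^m\le\delta_{\rm Sh}(m,w)\le C\Big(\frac{\theta^m}m+2^{-n(w)}\Big).$$
2. If $d_v\ge2$, then on the BEC, with $\theta=2(1-\rho/2)^{d_c}$,
$$(1-o(1))\frac{\rho\,\theta^m}m\le\delta_{\rm Sh}(m,w)\le(1+o(1))\frac{\rho\,\theta^m}m+C\,2^{-n(w)}.$$

In particular, for $d_v\ge3$ the value of $\Theta$ in Theorem 1 is optimal.

The proofs are completed in Section V. We first need a saturation bound that is uniform in the alphabet. We refine the shift argument of [7], [10] by using a high-order difference formula in place of the shift.

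**Proposition 1.** If $n\ge1$ and decoding fails for some $L$, then (4) has a fixed point $\mathsf x\ne\mathsf 0$ with $U(\mathsf x)\le m2^{-n}$.

*Proof:* Write $d=d_c$. Let $S$ be the shift $i\mapsto i+1$ on sequences, and let $\Delta=S-1$.

*Step 1: a monotone profile.* For an integer $N\ge w^n$, put $t_i=\min(1,(1+i/N)_+)$. Replace the channels in (5) by $\mathsf c_i=t_i\mathsf c+(1-t_i)\mathsf 0$, $i\in\mathbb Z$. The new DE iterates increase with $i$ and dominate the original ones. Their limit is a nonzero fixed point that increases with $i$ and vanishes for $i\le-N$. Its limit $(\mathsf x_\infty,\mathsf y_\infty)$ as $i\to\infty$ is a nonzero solution of (4).

*Step 2: smoothness.* The function $M(z)=(1-2(d-1)z/w)^{-1/(d-1)}$ satisfies $M'=\frac2wM^d$. Its derivatives $M_k=M^{(k)}(0)$ satisfy $(2/w)^k\le M_k\le(2dk/w)^k$. We claim that each of the sequences $\mathsf a=\mathsf c,\bar{\mathsf x},\bar{\mathsf y}$ satisfies
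$$\sup_i\|\Delta^k\mathsf a_i\|\le M_k\le(72d^2)^{-k},\qquad0\le k\le n.\tag{6}$$
The case $k=0$ is clear, and $\|\Delta^k\mathsf c_i\|\le2^k/N\le M_k$ for $1\le k\le n$.

Suppose (6) holds up to order $k<n$. Each of $\mathsf x_i,\mathsf y_i$ is a product of at most $d$ such factors. The Leibniz rule bounds their $k$th differences by $(M^d)^{(k)}(0)=\frac w2M_{k+1}$. Since $\Delta\bar{\mathsf x}_i=(\mathsf x_{i+1}-\mathsf x_{i+1-w})/w$, and similarly for $\bar{\mathsf y}$, order $k+1$ follows.

*Step 3: an approximate product rule.* Put
$$\ell(z)=\sum_{k=1}^n\frac{(-1)^{k-1}z^k}k,\qquad\partial=\ell(S-1),\qquad\partial'=-\ell(S^{-1}-1).$$
Let $\mathsf a^1,\dots,\mathsf a^r$, $r\le d$, be sequences from Step 2. For either operation $*$, we claim that
$$\sum_i\Big|\partial H(\mathsf a_i^1*\dots*\mathsf a_i^r)-\sum_{j=1}^rH(\mathsf a_i^1*\dots*\partial\mathsf a_i^j*\dots*\mathsf a_i^r)\Big|\le m2^{-n}.\tag{7}$$
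The expression inside the modulus is $\sum_{\mathbf k}P_{\mathbf k}H(\Delta^{k_1}\mathsf a^1_i*\dots*\Delta^{k_r}\mathsf a^r_i)$, where the $P_{\mathbf k}$ are the coefficients of
$$P(z)=\ell\Big(\prod_j(1+z_j)-1\Big)-\sum_j\ell(z_j).$$
Every monomial of $P$ has all $k_j\le n$. It has total degree $|\mathbf k|>n$, because $\ell$ truncates the logarithm. It involves at least two variables, because $P$ vanishes on the coordinate axes.

Choose $j$ with $1\le k_j\le|\mathbf k|/2$. Expand $\Delta^{k_j}\mathsf a^j$ into shifted first differences, whose coefficients have total modulus $2^{k_j-1}$. The sequence $\mathsf a^j$ is increasing, and $\sum_iH(\Delta\mathsf a_i^j)\le m$. So (3) and (6) give
$$\sum_i|H(\Delta^{k_1}\mathsf a^1_i*\dots*\Delta^{k_r}\mathsf a^r_i)|\le m2^{k_j}(72d^2)^{k_j-|\mathbf k|}\le m(6d)^{-|\mathbf k|}\le m2^{-n}(3d)^{-|\mathbf k|}.$$
Finally, $\sum|P_{\mathbf k}|(3d)^{-|\mathbf k|}\le\sum_{l\ge1}(e^{1/3}-1)^l<1$. This proves (7), and the same proof applies to $\partial'$.

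*Step 4: summation.* If $f_i$ vanishes far to the left and tends to $f_\infty$, then $\sum_i\partial f_i=\sum_i\partial'f_i=f_\infty$.

Apply (7) to $\mathsf c_i\boxdot\bar{\mathsf y}_i^{\boxdot d_v}$. The channel factor contributes $\sum_i(\partial t_i)H(\mathsf c\boxdot\bar{\mathsf y}_i^{\boxdot d_v})$. Here $\partial t_i\ge0$ except at no more than $2n$ indices, where $|\partial t_i|\le2^n/N$. Thus, for fixed $m$ and $w$,
$$F(\mathsf y_\infty)\ge\sum_i\langle\mathsf x_i,\partial\bar{\mathsf y}_i\rangle-\frac{m2^{-n}}{d_v}-O(1/N).$$
Similarly, (7) for $\partial'$ and Lemma 1(2) give
$$G(\mathsf x_\infty)\ge\sum_i\langle\partial'\bar{\mathsf x}_i,\mathsf y_i\rangle-\frac{m2^{-n}}{d_c}.$$
We have $\partial\bar{\mathsf y}_i=\sum_{j\ge0}\beta_j\mathsf y_{i+j}$ and $\partial'\bar{\mathsf x}_i=-\sum_{j\ge0}\beta_j\mathsf x_{i-j}$, with the same finitely many coefficients, and $\sum j\beta_j=1$. The two sums, truncated at $i\le T$, therefore add up to
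$$\sum_j\beta_j\sum_{i=T-j+1}^T\langle\mathsf x_i,\mathsf y_{i+j}\rangle\longrightarrow\langle\mathsf x_\infty,\mathsf y_\infty\rangle\qquad(T\to\infty).$$
Hence $U(\mathsf x_\infty)\le\frac56m2^{-n}+O(1/N)$. Take $N$ large. ∎

Our converses start from Gallager's syndrome-entropy bound [13], which we derive for DE.

**Proposition 2.** If decoding succeeds for every $L$, then $m(\rho-h(W))\ge\rho I(\mathsf c^{\boxtimes d_c})$.

*Proof:* Let $F_i$ be $F$ with $\mathsf c_i$ in place of $\mathsf c$. Consider the finite sum
$$Q=\sum_i\big[\langle\mathsf x_i,\bar{\mathsf y}_i\rangle-G(\bar{\mathsf x}_i)-F_i(\bar{\mathsf y}_i)\big]$$
after each variable node update, and let primes denote the next iterate. Changing one factor at a time, Lemma 1 gives
$$F_i(\bar{\mathsf y}_i)-F_i(\bar{\mathsf y}'_i)\le\langle\mathsf x_i,\bar{\mathsf y}_i-\bar{\mathsf y}_i'\rangle,\qquad G(\bar{\mathsf x}_i)-G(\bar{\mathsf x}_i')\le\langle\bar{\mathsf x}_i-\bar{\mathsf x}_i',\mathsf y_i'\rangle.$$
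The two averages in (5) are adjoint, so summing over $i$ yields $Q'\le Q$. On success $Q\to0$, so the initial value of $Q$ is nonnegative. That value is at most $\frac{L+w-1}{d_c}H(\mathsf c^{\boxtimes d_c})-\frac L{d_v}H(\mathsf c)$. Let $L\to\infty$. ∎

## IV. Properties of the Fixed Points for Large $m$

A lower bound on $U$ over all densities cannot prove Theorem 1. On mixtures of $\mathsf 0$ and $\mathsf 1$, the function $U/m$ is the binary erasure potential, for every $m$. We must therefore use the fixed-point equation.

Put $\iota(a)=-\log_qa(0)$ and $u(a)=(1-\iota(a))_+$. Write $A\approx B$ if $\mathbb E|A-B|=O(1/m)$, uniformly in the densities. The next lemma extends the subspace dimension rules of [12], [14] to arbitrary messages.

**Lemma 3.** We have $\iota(a)\approx1-u(a)$. For fixed $k$,
$$u(a_1\boxtimes\dots\boxtimes a_k)\approx\Big(1-\sum_j\iota(a_j)\Big)_+,\qquad \iota(a\boxdot b_1\boxdot\dots\boxdot b_k)\approx\Big(\iota(a)-\sum_ju(b_j)\Big)_+.$$

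*Proof:* By (1), $\mathbb E\,q^{(\iota-1)_+}\le2$. Jensen's inequality gives the first claim.

Let $Z=q\sum_va(v)b(v)$, and let $\mathbb E_0$ refer to $\mathsf a^0\times\mathsf b^0$. Averaging (1) over common translations of $a$ and $b$ gives
$$\mathbb E f(Z)=\mathbb E_0[Zf(Z);\,Z>0].\tag{8}$$
Define $e$ by $q^e=Z/\max(1,qa(0)b(0))$. Then
$$\iota(a\boxtimes b)=\min(1,\iota(a)+\iota(b))-e,\qquad \iota(a\boxdot b)=(\iota(a)+\iota(b)-1)_++e.$$
By (2), $\mathbb E[Z\mid a(0),b(0)]\le qa(0)b(0)+2$, so $\mathbb Eq^e\le3$. By (8), $\mathbb Eq^{-e}\le1+\mathbb E[1/Z]\le2$. Thus $\mathbb E|e|\le(\log_25)/m$. Induction on $k$ completes the proof. ∎

**Definition 4.** A sequence of triples $(m,W,\mathsf x)$ is *critical* if $m\to\infty$, $h(W)\to\rho$, each $\mathsf x$ is a nonzero fixed point of (4), and $\limsup U(\mathsf x)/m\le0$.

**Proposition 3.** Along a critical sequence, $\iota(x)\to\rho$ and $\iota(y)\to1$ in probability.

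*Proof:* By Lemma 3 and $(d_c-1)\rho>1$, the second claim follows from the first. By tightness, it suffices to treat a subsequence along which $\iota(x)$ and $u(y)$ converge in law, to $\xi$ and $\zeta$, and to show that $\xi=\rho$.

*Step 1: the limiting potential.* Since $\iota(c)\to\rho$, Lemma 3 gives, with independent copies,
$$\zeta\overset d=\Big(1-\sum_{j=2}^{d_c}\xi_j\Big)_+,\qquad\xi\overset d=\Big(\rho-\sum_{j=2}^{d_v}\zeta_j\Big)_+.\tag{9}$$
Let $\zeta_1$ and $\xi_1$ be the two right-hand sides. They are independent, and each of the families $(\xi_j)_{j\ge1}$, $(\zeta_j)_{j\ge1}$ is i.i.d. By Lemma 3, $U/m$ tends to
$$U_\infty=\mathbb E(\xi_1-\zeta_1)_+-\frac1{d_c}\mathbb E\Big(\sum_{j=1}^{d_c}\xi_j-1\Big)_+-\frac1{d_v}\mathbb E\Big(\rho-\sum_{j=1}^{d_v}\zeta_j\Big)_+.$$
Put $A=\{\xi_1>\zeta_1\}$ and $B=\{\sum_{j=1}^{d_c}\xi_j>1\}$. Then
$$A=\Big\{\sum_{j=1}^{d_v}\zeta_j<\rho\Big\}=B\cap\{\xi_1>0\}.$$
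By exchangeability, the three expectations in $U_\infty$ equal
$$\mathbb E[\xi_1-\zeta_1;A],\qquad d_c\,\mathbb E[\xi_1;A]-\mathbb P(B),\qquad\rho\,\mathbb P(A)-d_v\,\mathbb E[\zeta_1;A].$$
Consequently,
$$U_\infty=\frac{\mathbb P(B)-\mathbb P(A)}{d_c}=\frac1{d_c}\,\mathbb P(\xi=0)\;\mathbb P\Big(\sum_{j=2}^{d_c}\xi_j>1\Big).\tag{10}$$

*Step 2: $\xi$ is constant.* Composing the equations (9) gives $\xi\overset d=\Psi(\xi_1,\dots,\xi_D)$, with independent inputs and $\Psi$ continuous and increasing. On the diagonal, $\Psi(t,\dots,t)$ is $\frac1{d_c}+D(t-\frac1{d_c})$ clipped to $[0,\rho]$. Both endpoints of the support of $\xi$ are fixed points of this map, so they lie in $\{0,1/d_c,\rho\}$. Also,
$$\Psi(t,1/d_c,\dots,1/d_c)=\min(t,2/d_c),\tag{11}$$
wherever the input $t$ is placed. We exclude the three pairs of distinct endpoints.

- Suppose they are $0$ and $\rho$. Since $\Psi$ vanishes near the origin, $\mathbb P(\xi=0)>0$. Since $(d_c-1)\rho>1$, the last factor in (10) is positive. This contradicts $U_\infty\le0$.
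- Suppose they are $0$ and $1/d_c$. By (11), $\Psi\le\min_j\xi_j$. For $t$ strictly between the endpoints, $0<\mathbb P(\xi>t)\le\mathbb P(\xi>t)^D<1$, which is impossible.
- Suppose they are $1/d_c$ and $\rho$. By (11), $\Psi\ge\min(\max_j\xi_j,2/d_c)$. For $1/d_c<t<2/d_c$, we get $0<\mathbb P(\xi<t)\le\mathbb P(\xi<t)^D<1$, which is impossible.

*Step 3: $\xi\ne1/d_c$.* Suppose $\xi=1/d_c$. With probability tending to one, all positive parts in one iteration of Lemma 3 have positive arguments. On that event the output $x'$ satisfies
$$\iota(x')=\iota(c)+\sum_{j=1}^D\iota(x_j)-(d_v-1)+e,\qquad\text{where }\mathbb E|e|=O(1/m).$$
The characteristic functions $\phi$ of $\iota(x)$ and $\phi_c$ of $\iota(c)$ therefore satisfy
$$|\phi(t)|\le|\phi_c(t)|\,|\phi(t)|^D+o(1)\qquad\text{uniformly for }0\le t\le\sqrt m.$$
For large $m$, the value $|\phi(t)|=1/2$ is impossible. By continuity, $|\phi|>1/2$ on the whole interval. Dividing by $|\phi|$ shows that $|\phi_c(\sqrt m)|\to1$.

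On the other hand, bounded third moments give $|\phi_c(\sqrt m)|=\exp(-\frac12\mathrm{Var}(\log_2\pi))+o(1)$. Fano's inequality gives $\mathbb P(\pi\le\frac12)\ge h_2^{-1}(h)$, where $h=h(W)$. The variance is thus at least $(1-h)^2h_2^{-1}(h)$, which is bounded away from zero. This is a contradiction.

*Step 4: $\xi\ne0$.* Suppose $\xi=0$. Let $\gamma=(1-\rho)/2$, and fix $\lambda$ with $(d_c-1)2^{-\lambda\gamma/2}<1$. For $m\ge\lambda$, put
$$s=\lambda/m,\qquad\omega(a)=\frac1{a(0)}-1,\qquad\varphi(t)=(1+\sqrt t)^s-1,\qquad z=\mathbb E\varphi(\omega(x)).$$
Then $z>0$, because $\mathsf x\ne\mathsf 0$. Also $z\to0$: we have $1+z\le2^s\,\mathbb E2^{\lambda\iota(x)/2}$, and $\mathbb E2^{\lambda\iota(x)}\le2^\lambda$ by (1), which gives uniform integrability.

At a check node, $y(0)\ge\prod x_j(0)$. Hence $1+\sqrt{\omega(y)}\le\prod(1+\sqrt{\omega(x_j)})$, and
$$\mathbb E\varphi(\omega(y))\le(1+z)^{d_c-1}-1.$$
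At a variable node, write $\mathsf x=\mathsf b\boxdot\mathsf y$ with $\mathsf b=\mathsf c\boxdot\mathsf y^{\boxdot(d_v-2)}$, and put $J=\omega(b)/(q-1)$. By (2),
$$\mathbb E[\omega(b\boxdot y)\mid b(0),y(0)]=J\,\omega(y).$$
The function $\varphi$ is concave, and $\varphi(Jt)\le(J^{s/2}+J^{1/2})\varphi(t)$. The latter holds because $\varphi(t)/t^{s/2}$ increases and $\varphi(t)/t^{1/2}$ decreases.

By (1), $\mathbb EJ\le1$. By Lemma 3, $\mathbb P(J>q^{-\gamma})\to0$. Cauchy–Schwarz then gives $\mathbb E(J^{s/2}+J^{1/2})\le2^{-\lambda\gamma/2}+o(1)$. By Jensen's inequality,
$$z\le\big(2^{-\lambda\gamma/2}+o(1)\big)\big((1+z)^{d_c-1}-1\big).$$
This is impossible when $0<z\to0$. ∎

To make Proposition 3 quantitative, we use the moments $\chi_s(\mathsf a)=\mathbb E(qa(0))^s$.

**Lemma 4.** For $0<s\le1$,
$$\chi_s(\mathsf a\boxdot\mathsf b)\le12\,\chi_s(\mathsf a)\chi_s(\mathsf b),\qquad\chi_s(\mathsf a^{\boxtimes k})\le1+q^s\big(3\,\mathbb Ea(0)^s\big)^k.$$
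For subspace messages, $12$ and $3$ can be replaced by $1$.

*Proof:* Put $T_v=qa(v)b(v)$ and $Z=\sum T_v$. By (1),
$$\sigma:=q^{-s}\chi_s(\mathsf a)\chi_s(\mathsf b)=\mathbb ET_0^s=\mathbb E_0\sum_vT_v^{1+s}.$$
Since $T_0\le Z$, equation (8) gives
$$q^{-s}\chi_s(\mathsf a\boxdot\mathsf b)=\mathbb E(T_0/Z)^s\le4\sigma+\mathbb P(Z<\tfrac14)\le4\sigma+\tfrac14\mathbb P_0(Z<\tfrac14).$$

Under $\mathbb P_0$ we may replace $b$ by $b\circ g$, where $g$ is a uniform affine map with linear part in $\Gamma$. Such a map sends two distinct points to a uniform pair of distinct points. Hoeffding's variance formula [15] uses only this property. It says that $\mathrm{Var}\sum_vr_{v,g(v)}$ is $\frac1{q-1}$ times the squared norm of the array $r$ after centering its rows and columns. In particular, this variance is at most $2\,\mathbb E\sum_vr_{v,g(v)}^2$.

Condition on $a,b$, and let $\Sigma=\mathbb E_g\sum T_v^{1+s}$. We have $\mathbb E_gZ=1$, and both $T-\min(T,1)$ and $\min(T,1)^2$ are at most $T^{1+s}$. So $\sum\min(T_v,1)$ has mean at least $1-\Sigma$ and variance at most $2\Sigma$. If $\Sigma\le\frac12$, Chebyshev's inequality gives $\mathbb P_g(Z<\frac14)\le32\Sigma$. Otherwise this bound is trivial. Averaging over $a,b$ proves the first inequality.

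By (2), the conditional mean of $q(a_1\boxtimes\dots\boxtimes a_k)(0)$ given the $a_j(0)$ is $1+(q-1)\prod\kappa(a_j)$. Concavity and subadditivity of $t^s$ give $\chi_s(\mathsf a^{\boxtimes k})\le1+q^s(\mathbb E|\kappa|^s)^k$. Now use $|\kappa|\le a(0)+2/q$ and $\mathbb Ea(0)^s\ge2^{-sH(\mathsf a)}\ge q^{-s}$.

For subspace messages, $Z\ge1$ and $0\le\kappa\le a(0)$, which removes both constants. ∎

**Proposition 4.** Fix $s\in(0,1]$. Along a critical sequence with $\limsup2^s\mu_s(W)^{d_c-1}<1$,
$$I(\mathsf x^{\boxtimes d_c})=O\big((2^s\mu_s(W)^{d_c})^m\big).$$
On the BEC with $s=1$, the bound holds with constant $1+o(1)$.

*Proof:* Fix $\vartheta<1$ that eventually bounds $2^s\mu_s^{d_c-1}$. For $0<r\le s$, Lemma 4 and $\mu_r\le\mu_s^{r/s}$ give
$$\mathbb Ex(0)^r\le\mu_s^{mr/s}\big(12\chi_r(\mathsf y)\big)^{d_v-1},\qquad \chi_r(\mathsf y)\le1+C_1\vartheta^{mr/s}\chi_r(\mathsf y)^D,\tag{12}$$
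where $C_1$ depends only on the degrees.

Fix $\lambda$ with $C_12^D\vartheta^{\lambda/s}<1$. Then $\chi_r(\mathsf y)\ne2$ for $\lambda/m\le r\le s$. By Proposition 3 and bounded convergence,
$$\chi_{\lambda/m}(\mathsf y)=\mathbb E\,2^{\lambda(1-\iota(y))}\to1.$$
Continuity in $r$ gives $\chi_s(\mathsf y)<2$. Then (12) gives $\chi_s(\mathsf y)\le1+o(1)$ and $\mathbb Ex(0)^s=O(\mu_s^m)$. The first claim follows from Lemma 4 and Jensen's inequality $I\le s^{-1}\log_2\chi_s$.

On the BEC, $\mathbb Ex(0)\le(1+o(1))\mu_1^m$. Moreover $I\le\chi_1-1$, because $qa(0)\in\{1,2,4,\dots\}$. The subspace form of Lemma 4 gives the second claim. ∎

## V. Calculation of the Gap to the Shannon Limit

### A. Achievability

**Lemma 5.** Let $0<s\le1$, and let $W'$ and the BSC both have entropy $\rho$.

1. If $W'$ is degraded with respect to $W$, then $\mu_s(W)\le\mu_s(W')+2(\rho-h(W))$.
2. $\mu_s(W')\le\mu_s(\mathrm{BSC})$.
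3. If $d_v\ge3$, every minimizer $s^*$ defining $\theta(W')$ satisfies $2^{s^*}\mu_{s^*}(W')^{d_c-1}<1$.

*Proof:* Let $p$ be the posterior probability of input $0$, and let $\bar p=1-p$. Then $h=\mathbb Eh_2(p)$ and $\mu_s=\mathbb Eg(p)$, where $g(p)=p^{1+s}+\bar p^{1+s}$. Since $g''\le2/(p\bar p)$, the function $g+2h_2$ is concave. Its mean therefore increases under degradation, which is part 1.

On $(0,\frac12)$,
$$\frac{dg}{dh_2}=-s(1+s)\ln2\int_0^1p^{sr}\,\bar p^{\,s(1-r)}\,dr.$$
The integral is concave in $p$ and symmetric about $\frac12$, so it increases on $(0,\frac12)$. Thus $g$ is a concave function of $h_2$, and Jensen's inequality gives part 2.

For part 3, note that $2^{s^*}\mu_{s^*}^{d_c-1}=(2^{s^*}\theta(W')^{d_c-1})^{1/d_c}$. By part 2, it suffices to show $-\log_2\theta(\mathrm{BSC})>1/(d_c-1)$.

Since $h_2(p)\le2\sqrt p$ and $\rho\ge3/d_c$, the BSC satisfies $0\le-\ln\pi\le\Lambda:=2\ln(2d_c/3)$. Here $\Lambda>1$, as $d_c\ge4$. The bound $e^{-t}\le1-(1-1/e)t$ on $[0,1]$ gives $\mu_{1/\Lambda}\le2^{-(1-1/e)\rho/\Lambda}$. Hence, for $d_c\ge4$,
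$$-\log_2\theta(\mathrm{BSC})\ge\frac{3(1-1/e)-1}\Lambda>\frac{0.89}{2\ln(2d_c/3)}>\frac1{d_c-1}.\qquad∎$$

**Proposition 5.** Fix $s\in(0,1]$ and $\mu\in(0,1)$ with $2^s\mu^{d_c-1}<1$. Put $\Theta=2^s\mu^{d_c}$ and $\eta=\Theta^m/m+2^{-n}$. There is $C=C(d_v,d_c,s,\mu)$ such that decoding succeeds for every $L$ whenever $\rho-h(W)\ge C\eta$ and $W$ has a degraded version $W'$ with $h(W')=\rho$ and $\mu_s(W')\le\mu$.

*Proof:* Otherwise there is a sequence of failures with $\delta/\eta\to\infty$, where $\delta=\rho-h(W)$. Then $\eta\to0$, so $m,n\to\infty$. If $\delta>\sqrt\eta$, replace $W$ by a mixture of $W$ and $W'$, with the choice known to the receiver, so that $\delta=\sqrt\eta$. This degrades $W$, so decoding still fails. We now have $\delta\to0$ and $\delta/\eta\to\infty$.

The fixed points from Proposition 1 form a critical sequence. By Lemma 2,
$$\delta\le d_v2^{-n}+\frac\rho m\,I(\mathsf x^{\boxtimes d_c}).\tag{13}$$
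Since $2^{-n}=o(\delta)$, Proposition 4 and Lemma 5(1) give
$$m\delta=O\big((2^s(\mu+2\delta)^{d_c})^m\big).$$
The base tends to $\Theta<1$, so $m\delta\to0$. The same bound then gives $m\delta=O(\Theta^m)$, contradicting $\delta/\eta\to\infty$. ∎

*Proof of Theorem 1:* Adding erasures degrades $W$ to a channel $W'$ of entropy $\rho$. By Lemma 5(2), we may take $\mu=\mu_s(\mathrm{BSC})$ in Proposition 5. The condition $2^s\mu^{d_c-1}<1$ holds for small $s>0$, because the base-two logarithm of its left side has derivative $1-(d_c-1)\rho<0$ at zero. If $d_v\ge3$, Lemma 5(3) lets us use the minimizing $s$. ∎

*Proof of the upper bounds in Theorem 2:* For part 1, use Proposition 5 with $W'=W_\rho$ and the minimizing $s$, as Lemma 5(3) permits.

For part 2, take $s=1$ and $\mu=1-\rho/2$. Then $2\mu^{d_c-1}\le2(1-1/d_c)^{d_c-1}\le8/9$. Let $C\ge d_v$ be a constant from Proposition 5, and fix $\gamma>0$. Suppose that, along a sequence with $m\to\infty$ and arbitrary $L,w$, decoding fails at erasure probability $\rho-\delta\ge0$, where
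$$\delta=(1+\gamma)\frac{\rho\,\theta^m}m+2C\,2^{-n}.$$
Proposition 5 forces $\delta\le C\theta^m/m+\delta/2$. So $\delta$ and $2^{-n}$ are exponentially small in $m$, and Proposition 1 yields a critical sequence. Now (13) and the BEC case of Proposition 4 give
$$\delta\le d_v2^{-n}+(1+o(1))\frac{\rho\,\theta^m}m,$$
a contradiction. ∎

### B. Converse

In this subsection, $\mathsf c$ is the density of $W_\rho$, $d=d_c$, and $\Gamma=\mathrm{GL}(m,2)$. By Proposition 2, success for every $L$ requires $h\le\rho$. Since $I$ decreases under degradation, the same proposition gives
$$\delta_{\rm Sh}(m,w)\ge\frac\rho m\,I(\mathsf c^{\boxtimes d})\qquad\text{for every }w.\tag{14}$$
The quantity $I(\mathsf c^{\boxtimes d})$ is the leakage when $dm$ noisy bits are hashed to $m$ bits, and $-\log_2\theta$ is Hayashi's privacy amplification exponent [16]. Converses for hashing appear in [17], [18]. We give direct proofs for our labels.

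*Proof of the lower bound in Theorem 2(1):* Let $c_1,\dots,c_d$ be independent with law $\mathsf c^0$. Put $t=q^{-1/d}$ and $f_j=\min(c_j,t)$. With $\hat f(\alpha)=\sum_v(-1)^{\alpha\cdot v}f(v)$, define
$$Z=\sum_\alpha\prod_j\hat c_j(\alpha),\qquad Y=\sum_{\alpha\ne0}\prod_j\hat f_j(\alpha).$$
Then $Z=q(c_1\boxtimes\dots\boxtimes c_d)(0)$. Hence $\mathbb E_0Z=1$, $\mathbb E_0Y=0$, and $I(\mathsf c^{\boxtimes d})=\mathbb E_0[Z\log_2Z]$ by (1).

By translation invariance, a product of Fourier coefficients from one block has mean zero unless its frequencies sum to zero. The group $\mathrm{GL}(m,2)$ is transitive on nonzero frequencies, and on the $(q-1)(q-2)$ ordered triples of nonzero frequencies with sum zero. Let a tilde denote subtraction of the average over $V$. Fourier inversion gives, up to factors $1+o(1)$,
$$\mathbb E_0[ZY]=q\Big(\mathbb E_0\sum_v\tilde c\tilde f\Big)^d,\quad \mathbb E_0Y^2=q\Big(\mathbb E_0\sum_v\tilde f^2\Big)^d,\quad \mathbb E_0[(Z-1)Y^2]=q^2\Big(\mathbb E_0\sum_v\tilde c\tilde f^2\Big)^d.$$

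Put $\beta=\mathbb E_0\sum_vcf=\mathbb E\min(c(0),t)$. The three inner expectations are, respectively, at least $\beta-1/q$, at most $\beta$, and at most $t(\beta+3/q)$ in modulus. Since $\iota(c)\to\rho<1$, we have $q\beta\to\infty$. With $\sigma=q\beta^d$, it follows that
$$\mathbb E_0[ZY]\ge(1-o(1))\sigma,\qquad\mathbb E_0[(Z+1)Y^2]\le(3+o(1))\sigma.$$

Apply $Z\ln Z\ge Z\psi+Z-e^\psi$ with $\psi=\min(Y/6,1)$. Since $\psi\ge Y/6-Y^2/36$ and $e^\psi\le1+Y/6+Y^2/36$, we obtain
$$I(\mathsf c^{\boxtimes d})\ge\big(\tfrac1{12}-o(1)\big)\sigma.$$

Finally, $\sigma=(\mathbb E2^{-R_+})^d$, where $R=-\log_2c(0)-m/d$. Let $s>0$ be a minimizer defining $\theta$, and let $\mathbb E_s$ denote the law tilted by $2^{-sR}$. The normalizing constant is $\theta^{m/d}$. Optimality of $s$ gives $\mathbb E_sR\ge0$ and $(1-s)\mathbb E_sR=0$. Under the tilt, $R$ is still a sum of $m$ i.i.d. terms of finite variance, so $\mathbb E_sR_-=O(\sqrt m)$. By Jensen's inequality,
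$$\mathbb E2^{-R_+}=\theta^{m/d}\,\mathbb E_s2^{-(1-s)R-R_-}\ge\theta^{m/d}2^{-O(\sqrt m)}.$$
Together with (14), this proves the bound. ∎

*Proof of the lower bound in Theorem 2(2):* Condition on the numbers $e_1,\dots,e_d$ of erased bits in the $d$ symbols. The annihilators of the message subspaces are independent uniform subspaces of dimensions $m-e_j$. Let $N$ count the nonzero vectors in their intersection. Then
$$I(\mathsf c^{\boxtimes d})=\mathbb E\log_2(1+N)\ge\mathbb P(N\ge1).$$
A nonzero vector lies in the $j$th annihilator with probability $\kappa_j=(2^{m-e_j}-1)/(q-1)$. Two distinct nonzero vectors do so with probability at most $\kappa_j^2$. With $\nu=(q-1)\prod\kappa_j$, the conditional second moment method gives
$$\mathbb P(N\ge1)\ge\mathbb E\frac\nu{1+\nu}=\theta^m\,\mathbb E_1\Big[\frac{\nu\,2^{\sum e_j-m}}{1+\nu}\Big].$$
Under the tilted law $\mathbb E_1$, the $e_j$ are independent $\mathrm{Bin}(m,\rho/(2-\rho))$. Since $\rho/(2-\rho)<1$, the numerator tends to $1$ in probability. Since $d\rho/(2-\rho)=d_v/(2-\rho)>1$, also $\nu\to0$ in probability. Fatou's lemma gives $I(\mathsf c^{\boxtimes d})\ge(1-o(1))\theta^m$, and (14) completes the proof. ∎

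## VI. Numerical Values

Table I evaluates the constant in Theorem 2(2) for the ensembles considered in [6] and for one ensemble with $d_v=2$. For large $m$ and sufficiently large $w$, each additional bit per symbol multiplies the gap by about $\theta$.

**Table I.** Decay factor of the gap on the BEC.

| Ensemble | $(2,4)$ | $(3,6)$ | $(3,9)$ | $(3,12)$ | $(3,15)$ |
|---|---|---|---|---|---|
| Rate | 1/2 | 1/2 | 2/3 | 3/4 | 4/5 |
| $\theta$ | 0.633 | 0.356 | 0.388 | 0.403 | 0.412 |

For the $(3,6)$ ensemble, taking $s=1$ shows that Theorem 1 holds on all BMS channels with $\Theta=0.541$.

## VII. Conclusions

We showed that regular nonbinary SC-LDPC ensembles with any fixed degrees $2\le d_v<d_c$ approach the capacity of all BMS channels under BP decoding. A gap $\delta$, including the rate loss from termination, is reached with $m,w=O(\log\frac1\delta)$ and $L=O(\frac1\delta\log\frac1\delta)$. For general linear labels, we determined the dependence on $m$ to first order on the BEC, and in the exponent on all BMS channels when $d_v\ge3$. The constant $C$ in Theorem 1 comes from a compactness argument and is not explicit. The exact exponent for $d_v=2$ on general BMS channels is left open.
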